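# An asymptotically optimal feasible-side modifier-adaptation scheme for noisy, slowly drifting plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time optimization (RTO) schemes that guarantee feasibility are conservative. This paper determines how much of the resulting loss is unavoidable when a smooth, possibly nonconvex plant drifts slowly over $T$ sampling instants. Only cost and constraint values are measured, with Gaussian noise of known variance. A strictly feasible initial input and bounds on how fast the constraints can rise are given. We propose a scheme that needs no model, gradients or Hessian bounds, and whose probability of ever violating a constraint vanishes as $T\to\infty$. Under compactness and a constraint qualification, all but a vanishing fraction of its inputs are approximate KKT points of the current plant. If, in addition, the optimum is unique and regular and the initial cost is below that of every other KKT point, the cumulative loss is $(\Gamma+o(1))T^{2/3}(\ln T)^{1/3}$ in probability. The constant $\Gamma$ is explicit and involves only the Lagrange multipliers, the constraint noise and the drift. No scheme with the same feasibility guarantee achieves a smaller constant on any such plant.

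**Keywords:** Real-time optimization; Modifier adaptation; Feasible-side convergence; Measurement noise; Constraint back-off

## 1. Introduction

Catalysts deactivate, heat exchangers foul and feeds change. The purpose of real-time optimization (RTO) is to follow the resulting motion of the plant optimum, using noisy measurements and without crossing the operating constraints. Modifier adaptation [14] corrects the values and gradients of a model so that a Karush–Kuhn–Tucker (KKT) point of the plant is reached upon convergence.

Marchetti et al. [15] added quadratic terms that turn the modified functions into convex upper bounds, in the spirit of inner-approximation methods [1,17], so that all iterates are feasible. Their analysis requires a static plant, exact values and gradients, and valid Hessian bounds. They observed slow progress along active constraints and regarded this conservatism as the price of the guarantee. This raises the question of how large that price must be for a real plant, and which uncertainty is responsible for it.

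For static plants, feasibility has been obtained with bounded gradient errors [16,18] and with stochastic noise [19,20]. Less is known under drift. Bunin et al. [2] considered degradation, noise, gradient estimation and unknown Lipschitz constants together. They established feasibility results, but reported that they had not found assumptions under which convergence could be proved. Li et al. [12] gave a safe Bayesian method for time-varying problems, with near-optimality guaranteed once the problem has become stationary, and left the drifting case open. Hamoud et al. [9] bounded the loss for slowly changing convex constraints that are revealed exactly.

The main contribution of the present paper is a matching pair of upper and lower bounds for the drifting problem. The smallest cumulative loss compatible with guaranteed feasibility is asymptotically $\Gamma\psi_T$, where

$$\psi_T=T^{2/3}(\ln T)^{1/3},\qquad \Gamma=\sum_{i=1}^{n_g}\int_0^1\lambda_i(\tau)\left(\frac{\sigma_i^2\,\omega_i(\tau)}{2}\right)^{1/3}d\tau. \tag{1}$$

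Here $\lambda_i$ is the multiplier of the $i$th constraint and $\sigma_i^2$ is the variance of its Gaussian measurement noise. The quantity $\omega_i$ is the difference between the known bound on its drift rate and its actual drift rate at the optimum. The result holds plant by plant under Assumptions 1–4 below, which require smoothness, compactness, a constraint qualification, a regular optimum and a suitable starting point. Nonconvexity and changes of the active set are allowed. Gradient estimation and ignorance of the curvature add only $T^{7/11+o(1)}$ to the loss.

Several ingredients have a history. Quadratic surrogates were used for modifier adaptation in [6], and the adaptation of constraint offsets alone in [3]. Pricing back-offs with multipliers is classical [13], as is the observation that errors in active constraints cost more than errors along them [4]. The rate $(\ln T/T)^{1/3}$ and triangular weights come from uniform estimation of Lipschitz functions [11], and limits on the adaptation of confidence bands are studied in [7]. The lower bound uses the second-moment method for sparse mixtures [5,10].

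Section 2 states the problem and the assumptions. Section 3 presents the scheme and proves feasibility and global convergence. Section 4 establishes (1). Section 5 gives an example and discusses the scope of the result, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Real-time optimization of a drifting plant

At the slow time $\tau\in[0,1]$, the plant problem is

$$\min_{u\in\mathbb R^{n_u}}\ G_0(u,\tau)\qquad\text{s.t.}\quad G_i(u,\tau)\le0,\quad i=1,\dots,n_g. \tag{2}$$

The plant is sampled at $\tau_t=t/T$, $t=1,\dots,T$, so large $T$ means slow drift relative to sampling. Applying $u_t$ yields

$$y_{i,t}=G_i(u_t,\tau_t)+\sigma_i\xi_{i,t},\qquad i=0,\dots,n_g,$$

where the $\xi_{i,t}$ are independent standard normal variables. The horizon $T$ and the $\sigma_i\ge0$ are known.

An *RTO scheme* selects $u_t$ from past data, possibly at random. A *violation* occurs if $G_i(u_t,\tau_t)>0$ for some $t$ and some $i\ge1$. Inputs applied for probing count like any others. Since drift can make the feasible set disappear, a scheme may also shut the plant down.

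With $u^\star(\tau)$ the solution of (2), the instantaneous and cumulative losses are

$$\ell(u,\tau)=G_0(u,\tau)-G_0(u^\star(\tau),\tau),\qquad R_T=\sum_{t=1}^T\ell(u_t,\tau_t).$$

We set $R_T=\infty$ in case of shutdown. Throughout, $\nabla$ acts on $u$.

### 2.2. Plant assumptions

An initial input $u_0$ and drift bounds $v_i\ge0$ are given. Input bounds can be included in (2) with $\sigma_i=v_i=0$.

**Definition 1** *(Plant class).* For $\delta\ge1$, the class $\mathcal P(\delta)$ consists of the plants with $G_i\in C^3(\mathbb R^{n_u}\times[0,1])$ such that:

a) for $i\ge0$, the norms of $\nabla G_i$, $\nabla^2G_i$, $\nabla^3G_i$, $\partial_\tau G_i$ and $\partial_\tau\nabla G_i$ are at most $\delta$;

b) for $i\ge1$, $\partial_\tau G_i\le v_i$ and $G_i(u_0,0)\le-1/\delta$.

**Assumption 1** *(Smoothness).* The plant belongs to $\mathcal P(\delta_p)$ for some $\delta_p$, which need not be known.

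**Assumption 2** *(Feasible set).* The set of feasible pairs $(u,\tau)$ is compact. At each of them, the gradients of the active constraints are linearly independent.

The next two assumptions are used only to evaluate the loss.

**Assumption 3** *(Regular optimum).* For each $\tau$, Problem (2) has a unique global minimizer $u^\star(\tau)$, with multipliers $\lambda(\tau)$. At this point, the Hessian of the Lagrangian is positive definite on $\{d:\nabla G_i^{\mathsf T}d=0\text{ whenever }\lambda_i(\tau)>0\}$.

**Assumption 4** *(Initial point).* At $\tau=0$, no KKT point other than $u^\star(0)$ has cost at most $G_0(u_0,0)$.

Strict complementarity is not assumed. The functions $\omega_i$ in (1) are

$$\omega_i(\tau)=v_i-(\partial_\tau G_i)(u^\star(\tau),\tau)\ge0.$$

The letter $C$ and the $O(\cdot)$ notation refer to constants that may depend on the plant, the $\sigma_i$ and the $v_i$, but not on $T$ or on the tuning of the scheme.

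We use two standard consequences of compactness. First, under Assumption 2 there is $\epsilon_0>0$ such that, at every feasible pair, the gradients of the *nearly active* constraints, those with $G_i\ge-\epsilon_0$, are linearly independent with smallest singular value at least $\epsilon_0$. Second, under Assumptions 2 and 3, $u^\star$ and $\lambda$ are continuous, and for every $r>0$,

$$\inf\{\ell(u,\tau):(u,\tau)\text{ feasible},\ \|u-u^\star(\tau)\|\ge r\}>0. \tag{3}$$

### 2.3. Approximate conditions of optimality

**Definition 2** *(Approximate KKT point).* The input $u$ is an $e$-KKT point at time $\tau$ if there is $\mu\ge0$ such that, at $(u,\tau)$,

$$\Big\|\nabla G_0+\sum_{i\ge1}\mu_i\nabla G_i\Big\|\le e,\qquad G_i\le e\ \text{ for all }i\ge1,\qquad G_i\ge-e\ \text{ if }\mu_i>0.$$

Estimates of the following kind are classical [8]. We include a proof because uniformity in $\tau$ is needed.

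**Lemma 1** (Local behavior of the plant). *Let Assumptions 1–3 hold. There are $r_0,\alpha>0$ such that the following hold uniformly in $\tau$, with $d=u-u^\star(\tau)$.*

a) *If $\|d\|\le r_0$, then $\ell(u,\tau)\ge\alpha\|d\|^2+\sum_i(s_i-C\|d\||s_i|)$, where $s_i=-\lambda_i(\tau)G_i(u,\tau)$.*

b) *If $\|d\|\le r_0$ and $u$ is an $e$-KKT point, then $\|d\|\le Ce$. In particular, $u^\star$ is Lipschitz.*

c) *For every sufficiently small $b\in\mathbb R^{n_g}$ there is $u$ with $\|d\|\le C\|b\|$, $G_i(u,\tau)\le-b_i+C\|b\|^2$ for all $i\ge1$, and $\ell(u,\tau)\le\lambda(\tau)^{\mathsf T}b+C\|b\|^2$.*

**Proof.** At $u^\star(\tau)$, let $I$ be the nearly active set, $H$ the Hessian of the Lagrangian, and $S=\sum_i\lambda_i^2\nabla G_i\nabla G_i^{\mathsf T}$. The matrix $H$ is positive definite on $\ker S$. By continuity and compactness, $H+\kappa S\succeq4\alpha\,\mathrm{Id}$ for constants $\kappa,\alpha>0$. For small $r_0$ and $\|d\|\le r_0$, the constraints outside $I$ stay below $-\epsilon_0/2$, and the gradients in $I$ stay uniformly independent.

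Part a). Expanding the Lagrangian gives $\ell=\frac12d^{\mathsf T}Hd+\sum_is_i+O(\|d\|^3)$. Moreover, $d^{\mathsf T}Sd\le2\sum_is_i^2+C\|d\|^4$ and $|s_i|\le C\|d\|$. The claim follows for small $r_0$.

Part b). We may assume $e<\epsilon_0/2$. Then $\mu$ is supported on $I$, and hence $\|\mu-\lambda\|\le C(e+\|d\|)$. Put $a_i=G_i(u,\tau)-G_i(u^\star,\tau)$. If $\mu_i>\lambda_i$, then $a_i\ge-e$, and if $\mu_i<\lambda_i$, then $a_i\le e$. Thus $(\mu_i-\lambda_i)a_i\ge-e|\mu_i-\lambda_i|$. Multiplying the stationarity residual by $d$ gives

$$d^{\mathsf T}Hd\le e\|d\|-\sum_i(\mu_i-\lambda_i)a_i+C(e+\|d\|)\|d\|^2\le C(e^2+e\|d\|+\|d\|^3).$$

If $\lambda_i\mu_i>0$, then $|a_i|\le e$. If $\mu_i=0$, then $\lambda_i\le C(e+\|d\|)$. Hence $\lambda_i|a_i|\le C(e+\|d\|^2)$ for all $i$, and $d^{\mathsf T}Sd\le C(e+\|d\|^2)^2$. It follows that $\|d\|^2\le C(e^2+e\|d\|+\|d\|^3)$, which proves the bound for small $r_0$. The Lipschitz property follows because $u^\star$ is continuous and $u^\star(\tau')$ is a $C|\tau-\tau'|$-KKT point at time $\tau$.

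Part c). Take the least-norm $d$ with $\nabla G_i^{\mathsf T}d=-b_i$ for $i\in I$, and expand to first order. □

## 3. RTO using estimated upper bounds

### 3.1. RTO formulation

The scheme alternates short probing campaigns with long production periods. Campaigns are centered at *anchors* $c_j$, which keep enough distance from the constraints to allow probing. During production the plant runs much closer to the constraints, and only the zero-order modifiers are adapted.

There is one tuning parameter $\delta\ge1$. Set

$$h=T^{-1/11},\qquad D=6n_u^2n_g\big(\delta+\max_i\sigma_i\big)\ln T,$$

$$\rho=Dh,\qquad r_1=D^3h,\qquad r_2=D^9h^2,\qquad \zeta=D^{19}h^4,$$

$$B=\lceil T^{2/3}\rceil,\quad \Delta=B/T,\quad W=\lceil\ln T\rceil,\quad \gamma=6\sqrt{\ln D},\quad A=\sqrt{\tfrac23\ln T}+\gamma.$$

We assume throughout that $T\ge3$ and

$$D^2h\le1. \tag{4}$$

Starting from $c_0=u_0$, the following steps are repeated until time $T$. Ties are broken by a fixed measurable rule.

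*Step 1: Campaign.* Apply each input $c_j+hz$ for $\lceil h^{-6}\rceil$ samples, where $z$ ranges over the $2n_u^2+1$ vectors in $\{-1,0,1\}^{n_u}$ with at most two nonzero entries. Average the measurements at each point. Let $q_i$ be the quadratic whose value at $c_j$ is the average there, and whose gradient and Hessian at $c_j$ are the usual central differences. Let $\hat\tau_j$ be the slow time at which the campaign ends.

*Step 2: Anchor update.* With

$$G^{\mathrm U}_{i,j}(u)=q_i(c_j)+\nabla q_i(c_j)^{\mathsf T}(u-c_j)+\delta\|u-c_j\|^2,$$

solve the following tightened version of the convex problem in [15]:

$$c_{j+1}=\arg\min_u\ G^{\mathrm U}_{0,j}(u)\qquad\text{s.t.}\quad G^{\mathrm U}_{i,j}(u)+\rho\le0,\quad i\ge1. \tag{5}$$

Shut down if (5) is infeasible. Put $d_j=c_{j+1}-c_j$. If $\|d_j\|>\rho$, start the next campaign immediately. Otherwise continue with Step 3.

*Step 3: Base point.* Let $\bar u$ be a global minimizer of $q_0$ subject to $q_i(u)\le0$ for $i\ge1$ and $\|u-c_j\|\le r_1$. Take $\bar u=c_j$ if this problem is infeasible. Put $g_i=\nabla q_i(\bar u)$.

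*Step 4: Production.* Run $\lfloor h^2T/B\rfloor$ blocks of $B$ samples, numbered $k=1,2,\dots$ In block $k$, apply a solution of

$$\min_u\ g_0^{\mathsf T}(u-\bar u)\qquad\text{s.t.}\quad\varepsilon_{i,k}+g_i^{\mathsf T}(u-\bar u)\le0,\ \ i\ge1,\qquad\|u-\bar u\|\le r_2. \tag{6}$$

If (6) is infeasible, raise an *alarm* and hold $c_{j+1}$ for the rest of the period. When the period ends, start the next campaign.

It remains to define the modifiers $\varepsilon_{i,k}$. For $k\le W$, set

$$\varepsilon_{i,k}=q_i(\bar u)+D^{11}h^3+v_iW\Delta+\zeta. \tag{7}$$

For $k>W$ we use the preceding $W$ blocks, and suppress the index $i$ where possible. Let $z_k$ be the average of $y_{i,t}-g_i^{\mathsf T}(u_t-\bar u)$ over block $k$. For $L\in\{1,\dots,W\}$, define the weights

$$p_l=\frac{2(L+1-l)_+}{L(L+1)},\qquad l=1,\dots,W.$$

Let $\tilde p\in\mathbb R^W$ be the orthogonal projection of $p$ onto the sequences that are affine in $l$. Both $p$ and $\tilde p$ sum to one and have mean lag $\bar l=(L+2)/3$. Direct calculation gives

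$$\|p-\tilde p\|^2\le\|p\|^2\le\frac4{3L},\qquad \|\tilde p\|^2=\frac1W+\frac{12\big(\bar l-\frac{W+1}2\big)^2}{W(W^2-1)}\le\frac4W,\qquad\|\tilde p\|_1\le2. \tag{8}$$

Define a short-window estimate, a trend estimate, and bounds on their standard errors:

$$P=\sum_lp_lz_{k-l},\qquad\tilde P=\sum_l\tilde p_lz_{k-l},\qquad\nu=\frac{2\sigma_i}{\sqrt{3LB}},\qquad\tilde\nu=\frac{2\sigma_i}{\sqrt{WB}}.$$

Before block $k$, an alarm is raised if, for some $i$ and $L$,

$$P-\tilde P>\nu A+4\zeta. \tag{9}$$

An alarm of either kind remains in force until time $T$. The modifier is

$$\varepsilon_{i,k}=\min_{1\le L\le W}\big\{E_L+v_i\Delta(\bar l+1)+8\zeta\big\}, \tag{10}$$

where

$$E_L=\begin{cases}\tfrac12(P+\tilde P)+\tfrac12\nu(A+\gamma)+\tilde\nu A&\text{if no alarm has been raised,}\\[2pt] P+\nu A&\text{otherwise.}\end{cases}$$

The second line is a conventional confidence bound. The first asymptotically halves its margin, which is needed to reach the constant $\Gamma$.

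### 3.2. Plant feasibility

A campaign lasts at most $6n_u^2h^5\le h^3$ in slow time. Hence the interval $\mathcal T_j=[\hat\tau_j,\hat\tau_j+2h^2]\cap[0,1]$ contains both the production period that follows campaign $j$, if any, and the next campaign.

Let $\mathcal E_1$ be the event that the noise in every average of Step 1 is at most $h^3\max_i\sigma_i\ln T$ in absolute value. Campaigns start at stopping times, and (4) gives $T\ge D^{22}$. Therefore

$$\Pr(\mathcal E_1^c)\le(n_g+1)Te^{-(\ln T)^2/2}\le1/(3D).$$

**Lemma 2** (Surrogate accuracy). *For a plant in $\mathcal P(\delta)$, on $\mathcal E_1$, the following hold for all $i\ge0$, all $u$ and all $\tau\in\mathcal T_j$, with $x=\|u-c_j\|$:*

$$\|\nabla q_i(u)-\nabla G_i(u,\tau)\|\le D(h+x)^2,\qquad|q_i(u)-G_i(u,\hat\tau_j)|\le D(h+x)^3, \tag{11}$$

$$G_i(u,\tau)\le G^{\mathrm U}_{i,j}(u)+4\delta h^2, \tag{12}$$

$$|G_i(u,\tau)-G_i(\bar u,\tau)-g_i^{\mathsf T}(u-\bar u)|\le\zeta\qquad\text{if }\|u-\bar u\|\le r_2. \tag{13}$$

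*For $x\le r_1$, the two bounds in (11) are at most $D^8h^2$ and $D^{11}h^3$.*

**Proof.** Put $\beta=(\delta+\max_i\sigma_i)\ln T$. Each average differs from the second-order Taylor polynomial of $G_i(\cdot,\hat\tau_j)$ about $c_j$ by at most $\beta h^3$. Indeed, drift contributes at most $\delta h^3$, the Taylor remainder at most $\delta h^3/2$, and the rest is noise.

Central differences are exact on quadratics. The errors in value, gradient and Hessian at $c_j$ are thus at most $\beta h^3$, $\sqrt{n_u}\beta h^2$ and $4n_u\beta h$. The gradient error at $(u,\tau)$ is at most

$$\sqrt{n_u}\beta h^2+4n_u\beta hx+\tfrac\delta2x^2+2\delta h^2\le D(h+x)^2.$$

Integration gives the second bound in (11), and the last assertion follows from $h+r_1\le2r_1$ and $D\ge8$. Next,

$$G_i(u,\tau)\le G^{\mathrm U}_{i,j}(u)-\tfrac\delta2x^2+Dh^3+Dh^2x+2\delta h^2.$$

Since $Dh\le1$ and $hx\le(h^2+x^2)/2$, this gives (12). Finally, the left side of (13) is at most $D^8h^2r_2+\delta r_2^2/2\le\zeta$. □

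The halved margin rests on the following observation: a deviation large enough to defeat it is much more likely to raise an alarm than to go unnoticed.

**Lemma 3** (Alarm before error). *Suppose that, given the past, $X_j$ is normal with a predictable mean $m_j$ and variance at most $\nu^2$. For any $\kappa\in\mathbb R$ and $\gamma>0$,*

$$\Pr\Big(\exists j:\ X_1,\dots,X_j\le\kappa\ \text{ and }\ m_j>\tfrac12(X_j+\kappa+\gamma\nu)\Big)\le e^{-\gamma^2/8}.$$

**Proof.** Condition on the past, and let $M_j$ be the event that $X_j\le\kappa$ and $2m_j>X_j+\kappa+\gamma\nu$. It is empty if the variance is zero. Otherwise write $X_j=m_j+sZ$ with $0<s\le\nu$, and put $x=(\kappa-m_j)/s$. Then $M_j$ implies $Z\le x$ and $Z<-x-\gamma$.

Let $Q$ be the standard normal upper tail. If $x\ge0$, the probability of $M_j$ is at most $Q(x+\gamma)\le e^{-\gamma^2/2}Q(x)$. If $x<0$, it is at most $Q(\gamma/2)\le\frac12e^{-\gamma^2/8}\le e^{-\gamma^2/8}Q(x)$. Since $Q(x)$ is the conditional probability that $X_j>\kappa$, the probability in the statement is at most

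$$e^{-\gamma^2/8}\sum_j\Pr(X_1,\dots,X_{j-1}\le\kappa<X_j)\le e^{-\gamma^2/8}.\qquad\square$$

**Theorem 1** (Plant feasibility). *Let (4) hold. For every plant in $\mathcal P(\delta)$, there is an event $\mathcal E$ of probability at least $1-1/D$ on which no violation occurs.*

**Proof.** *Step 1: Anchors and probes.* On $\mathcal E_1$, (5) and (12) give

$$G_i(c_j,\tau)\le-\rho+4\delta h^2,\qquad i\ge1, \tag{14}$$

from the end of campaign $j-1$ to the end of campaign $j$. For $j=0$, the same bound holds from time zero because $\delta\rho\le1$. Probing adds at most $\sqrt2\delta h$, and $\rho\ge6\delta h$. Hence all probes and all held anchors are feasible.

*Step 2: Definition of $\mathcal E$.* Let $\theta_k$ and $\bar\xi_k$ be the averages of $G_i(\bar u,\tau_t)$ and $\sigma_i\xi_{i,t}$ over block $k$. They are defined whatever input is applied, and all $\theta_k$ of a period are determined when the period begins. For $k>W$, write $p\cdot\theta=\sum_lp_l\theta_{k-l}$, and similarly for other weighted sums.

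Let $\mathcal E_2$ be the event that, for all $i$, all $L$ and all blocks $k>W$,

$$|p\cdot\bar\xi|\le\nu A,\qquad|(p-\tilde p)\cdot\bar\xi|\le\nu A,\qquad|\tilde p\cdot\bar\xi|\le\tilde\nu A.$$

There are at most $T^{1/3}$ such blocks. By (8), $\Pr(\mathcal E_2^c)\le3n_gWT^{1/3}e^{-A^2/2}\le1/(3D)$.

Now fix $i$, $L$ and a residue of $k$ modulo $W$. List chronologically, over all periods, the variables

$$X=(p-\tilde p)\cdot(\theta+\bar\xi)$$

belonging to blocks $k>W$ with that residue. They depend on disjoint time windows. Whether a window enters the list, and the mean $(p-\tilde p)\cdot\theta$, are determined before the window starts. After padding the list with constants, Lemma 3 applies with $\kappa=\nu A+7\zeta$.

Let $\mathcal E_3$ be the event that the exceptional event of Lemma 3 occurs in none of these lists. Then $\Pr(\mathcal E_3^c)\le n_gW^2D^{-9/2}\le1/(3D)$. Set $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.

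*Step 3: Production.* We claim that, on $\mathcal E$, every computed modifier satisfies

$$\varepsilon_{i,k}\ge G_i(\bar u,\tau)+\zeta\qquad\text{for all }\tau\text{ in block }k. \tag{15}$$

For $k\le W$, this follows from (7), Lemma 2 and $\partial_\tau G_i\le v_i$.

For $k>W$, the earlier blocks of the period used solutions of (6). By (13), $|z_{k-l}-\theta_{k-l}-\bar\xi_{k-l}|\le\zeta$, and hence $|P-\tilde P-X|\le3\zeta$. If no alarm has been raised, the current $X$ and all its predecessors in the list are therefore at most $\kappa$. The events $\mathcal E_3$ and $\mathcal E_2$ give

$$(p-\tilde p)\cdot\theta\le\tfrac12(P-\tilde P)+\tfrac12\nu(A+\gamma)+5\zeta,\qquad\tilde p\cdot\theta\le\tilde P+\tilde\nu A+2\zeta.$$

Adding these yields $p\cdot\theta\le E_L+7\zeta$. After an alarm, the same inequality follows directly from $\mathcal E_2$.

The drift bound gives $G_i(\bar u,\tau)\le\theta_{k-l}+v_i\Delta(l+1)$. Averaging with the nonnegative weights $p_l$ proves (15). By (13) and (15), every feasible point of (6) is feasible for the plant throughout the block. □

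### 3.3. Feasible-side global convergence

We call a tuning $\delta=\delta_T$ *admissible* if $\delta_T=T^{o(1)}$ and $\delta_T\ge\delta_p$ for large $T$. The choice $\delta_T=\ln T$ is admissible for every plant satisfying Assumption 1. For an admissible tuning, $D\to\infty$ and $D=T^{o(1)}$, so (4) holds for large $T$.

**Lemma 4** (Anchor descent). *Let Assumptions 1 and 2 hold, with an admissible tuning and $T$ large. On $\mathcal E$, Problem (5) is always feasible. The anchor $c_j$ is a $C(\delta\|d_j\|+\rho)$-KKT point at time $\hat\tau_j$, with multipliers bounded by $C$, and*

$$G_0(c_{j+1},\tau)\le G_0(c_j,\hat\tau_j)-\delta\|d_j\|^2+CDh^2,\qquad\tau\in\mathcal T_j. \tag{16}$$

**Proof.** By (11) and (14), $q_i(c_j)+\rho\le Dh^2$ for $i\ge1$. Choose $w$ with $\|w\|\le C$ and $\nabla G_i^{\mathsf T}w=-1$ for the constraints nearly active at $(c_j,\hat\tau_j)$. For a small constant $\epsilon_1>0$, consider the point $c_j+\epsilon_1w/\delta$.

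At this point, the nearly active constraints of (5) are at most $-\epsilon_1/\delta+C\epsilon_1^2/\delta+CDh^2$, and the others are at most $-\epsilon_0+C\epsilon_1+o(1)$. It is thus a Slater point with margin $\epsilon_1/(2\delta)$. Its objective value exceeds the unconstrained minimum of $G^{\mathrm U}_{0,j}$ by at most $C/\delta$. By convex duality, the multipliers of (5) satisfy $\sum_i\mu_i\le C$.

Stationarity for (5) reads

$$\nabla q_0(c_j)+\sum_i\mu_i\nabla q_i(c_j)+2\delta\Big(1+\sum_i\mu_i\Big)d_j=0. \tag{17}$$

Thus $\|d_j\|\le C/\delta$. If $\mu_i>0$, complementarity gives

$$\nabla q_i(c_j)^{\mathsf T}d_j+\delta\|d_j\|^2=-(q_i(c_j)+\rho)\ge-Dh^2. \tag{18}$$

Equations (17), (18) and (11) prove the approximate KKT property. Multiplying (17) by $d_j$ and using (18) gives $\nabla q_0(c_j)^{\mathsf T}d_j\le-2\delta\|d_j\|^2+CDh^2$. Together with (11) and (12), this proves (16). □

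**Theorem 2** (Feasible-side global convergence). *Let Assumptions 1 and 2 hold, with an admissible tuning and $T$ large. On $\mathcal E$, and hence with probability at least $1-1/D$:*

a) *There is no violation and no shutdown.*

b) *All but $O(T^{8/11})$ of the inputs $u_t$ are $T^{-1/11+o(1)}$-KKT points of the plant at time $\tau_t$.*

**Proof.** Part a) follows from Theorem 1 and Lemma 4.

Let $N$ be the number of completed campaigns. Summing (16) gives $\sum_j\|d_j\|^2\le C+CNDh^2$. A full production period has at least $h^2T/2$ samples, so at most $3h^{-2}$ steps satisfy $\|d_j\|\le\rho$. Therefore

$$(N-3h^{-2})D^2h^2\le C+CNDh^2.$$

Since $D\to\infty$, this and the Cauchy–Schwarz inequality yield

$$N\le Ch^{-2},\qquad\sum_j\|d_j\|\le C\sqrt D\,h^{-1}. \tag{19}$$

Campaigns thus use $O(h^{-8})=O(T^{8/11})$ samples. Every other input lies within $r_1+r_2$ of an anchor with $\|d_j\|\le\rho$ and is applied during $\mathcal T_j$. By Lemma 4, it is a $CD^3h$-KKT point. □

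## 4. The price of feasibility

### 4.1. Loss of the proposed scheme

**Lemma 5** (Tracking). *Let Assumptions 1–4 hold, with an admissible tuning and $T$ large. On $\mathcal E$, all anchors of completed campaigns and all base points satisfy*

$$\|c_j-u^\star(\hat\tau_j)\|\le C(\delta\|d_j\|+\rho), \tag{20}$$

$$\|\bar u-u^\star(\tau)\|\le CD^8h^2,\qquad\tau\in\mathcal T_j. \tag{21}$$

**Proof.** By Lemmas 1b) and 4, (20) holds whenever $c_j$ is within $r_0$ of $u^\star(\hat\tau_j)$.

Consider first the campaigns that precede the first production period. By (19), they end at slow times $o(1)$. By (16), their anchors have cost at most $G_0(u_0,0)+o(1)$. For those farther than $r_0$ from the optimum, $\delta\|d_j\|+\rho$ is bounded below by a positive constant. Otherwise Lemma 4 and compactness would produce a KKT point at $\tau=0$ contradicting Assumption 4. The feasible set is bounded, so (20) holds for these anchors too.

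The later anchors are handled by induction. An anchor that opens a production period has $\ell\le CD^2h$ by (20). By (16) and the Lipschitz continuity of $u^\star$, the next anchor has a loss larger by at most $CDh^2$, and subsequent steps longer than $\rho$ do not increase the loss. By (3), all these anchors are within $r_0$ of the optimum. This proves (20).

For (21), put $e=D^{11}h^3$ and work at time $\hat\tau_j$. We have $\|c_j-u^\star\|\le CD^2h=o(r_1)$. By Lemma 2, the point given by Lemma 1c) with all $b_i=2e$ is feasible in Step 3. Hence $\ell(\bar u,\hat\tau_j)\le Ce$, and also $G_i(\bar u,\hat\tau_j)\le e$. Lemma 1a) gives $\|\bar u-u^\star\|\le C\sqrt e=o(r_1)$, so the ball constraint is inactive at $\bar u$.

The surrogate constraints active at $\bar u$ are nearly active at $u^\star$, and their gradients are uniformly independent by (11). Thus $\bar u$ satisfies the KKT conditions of the surrogate problem with bounded multipliers. By Lemma 2, it is a $CD^8h^2$-KKT point of the plant. Lemma 1b) now proves (21). □

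**Theorem 3** (Achievable loss). *Let Assumptions 1–4 hold, with an admissible tuning. For every $\varepsilon>0$, the probability that there is no violation and that $R_T\le(\Gamma+\varepsilon)\psi_T$ tends to one as $T\to\infty$.*

**Proof.** We work on $\mathcal E$, with $T$ large.

*Step 1: Campaigns.* By (19) and (20), the total loss in campaigns, including a possibly unfinished one, is at most

$$Ch^{-6}\Big(1+\sum_j(\delta\|d_j\|+\rho)\Big)\le T^{7/11+o(1)}.$$

*Step 2: No alarm is raised.* We argue by induction over the blocks. Since $\partial_\tau^2G_i$ is bounded on compact sets, $\theta_{k-l}$ is affine in $l$ up to $O(W^2\Delta^2)=o(\zeta)$. The weights $p-\tilde p$ annihilate affine sequences and have $\ell_1$-norm at most 3. Hence $\mathcal E_2$ excludes (9).

For $\tau$ in block $k$, define the back-offs $b_i=\varepsilon_{i,k}-G_i(\bar u,\tau)$. By (7), (10), (15) and $\mathcal E_2$,

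$$0\le b_i\le T^{-3/11+o(1)}. \tag{22}$$

In particular, $\|b\|^2=o(\zeta)$. Lemma 1c), applied to the numbers $b_i+2\zeta$, gives a point $u'$ with

$$G_i(u',\tau)\le-b_i-\zeta,\qquad\ell(u',\tau)\le\lambda(\tau)^{\mathsf T}b+C\zeta.$$

By (21) and (22), $\|u'-\bar u\|\le r_2$. By (13), $u'$ is feasible for (6). No alarm is therefore raised in this block, which completes the induction. Comparing the solution of (6) with $u'$ and using (13) for the cost gives, at $\tau=\tau_t$,

$$\ell(u_t,\tau_t)\le\lambda(\tau_t)^{\mathsf T}b+C\zeta. \tag{23}$$

The terms $C\zeta$ sum to $T^{7/11+o(1)}$. The first $W$ blocks of all periods contain $O(h^{-2}WB)$ samples, so by (22) their loss is also at most $T^{7/11+o(1)}$.

*Step 3: Size of the back-off.* Let $k>W$. By Taylor expansion and (21),

$$\theta_{k-l}=G_i(\bar u,\tau)-(v_i-\omega_i(\tau))\,l\Delta+O(\Delta),\qquad1\le l\le W.$$

Both weight sequences have mean lag $\bar l$ and bounded $\ell_1$-norm. Moreover, $\Delta$, $\zeta$ and $\tilde\nu A$ are $O(T^{-1/3})$. Substitution in (10) gives

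$$b_i\le\min_{1\le L\le W}\Big\{aL+\frac{a'}{\sqrt L}\Big\}+\tfrac32\Xi_{i,k}+O(T^{-1/3}), \tag{24}$$

where

$$a=\frac{\omega_i(\tau)\Delta}3,\qquad a'=\frac{\sigma_i(A+\gamma)}{\sqrt{3B}},\qquad\Xi_{i,k}=\max_{1\le l\le W}|\bar\xi_{k-l}|.$$

The infimum over real $L>0$ is $3(aa'^2/4)^{1/3}$, corresponding to $L^\star=(a'/2a)^{2/3}$. If $L^\star\le W$, rounding up to a positive integer adds at most $a=O(T^{-1/3})$. If $L^\star>W$ or $a=0$, the choice $L=W$ gives at most $3a'/(2\sqrt W)=O(T^{-1/3})$. Since $(A+\gamma)^2=(\frac23+o(1))\ln T$, we obtain, uniformly,

$$b_i\le\left(\frac{\sigma_i^2\omega_i(\tau)\ln T}{2T}\right)^{1/3}+\tfrac32\Xi_{i,k}+o(\psi_T/T). \tag{25}$$

*Step 4: Summation.* Given the history at the start of its period, $\Xi_{i,k}$ has expectation at most $\sigma_i\sqrt{2\ln(2W)/B}$. The sum of these terms over all samples thus has expectation $O(T^{2/3}\sqrt{\ln\ln T})$. By Markov's inequality, it is $o(\psi_T)$ in probability. The leading terms in (25), inserted in (23), are bounded by a Riemann sum equal to $(\Gamma+o(1))\psi_T$. □

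**Remark 1** *(Role of the alarm).* With the conventional bound $P+\nu A$ used throughout, $a'$ would asymptotically double. The minimum in (24) would then be larger by the factor $4^{1/3}\approx1.59$.

### 4.2. Loss of an arbitrary scheme

The following bound applies to every scheme, including one designed with a perfect model of the plant at hand. The only requirement is that it remain feasible on the other plants of the class.

**Theorem 4** (Unavoidable loss). *Let a plant satisfy Assumptions 1–3, and let $\varepsilon>0$. There is $\delta\ge\delta_p$ with the following property. Consider any sequence of RTO schemes, indexed by $T$, such that*

$$\limsup_{T\to\infty}\ \sup_{\mathcal P(\delta)}\ \Pr(\text{violation})\le\eta.$$

*Then, on the given plant,*

$$\liminf_{T\to\infty}\ \Pr\big(R_T\ge(\Gamma-\varepsilon)\psi_T\big)\ge1-\eta.$$

**Proof.** We add to the constraints a sparse random collection of ramps. The collection cannot be detected, yet it causes a violation unless the scheme backs off sufficiently at almost all times.

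*Step 1: The ramps.* Fix a small $\epsilon>0$. Choose $r\le r_0$ such that $Cr\le\epsilon$ in Lemma 1a), and such that

$$v_i-\partial_\tau G_i(u,\tau')\ge\omega_i(\tau)-\epsilon\qquad\text{if }\|u-u^\star(\tau)\|\le2r,\ |\tau'-\tau|\le r. \tag{26}$$

Let $\chi:\mathbb R^{n_u}\to[0,1]$ be smooth, equal to one on the ball of radius $r$ and zero outside the ball of radius $2r$. Let $\varphi:\mathbb R\to[0,1]$ be smooth and compactly supported, with

$$\varphi(0)=1,\qquad\varphi'\le1,\qquad\int\varphi^2\le(1+\epsilon)/3.$$

Such a function is obtained by smoothing a unit-slope ramp followed by a short plateau and a steep descent.

Call $(i,t)$ *eligible* if $i\ge1$, $\sigma_i>0$ and $\omega_i(\tau_t)\ge2\epsilon$. For such a pair, put

$$\beta=\omega_i(\tau_t)-\epsilon,\qquad w_{i,t}=(1-\epsilon)\left(\frac{\sigma_i^2\beta\ln T}{2T}\right)^{1/3},$$

$$f_{i,t}(u,\tau)=w_{i,t}\,\varphi\!\left(\frac{\beta(\tau-\tau_t)}{w_{i,t}}\right)\chi\big(u-u^\star(\tau_t)\big).$$

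This ramp extends over $O(\psi_T)$ samples and satisfies $\partial_\tau f_{i,t}\le\beta$. For large $T$ and any inputs,

$$\sum_s\frac{f_{i,t}(u_s,\tau_s)^2}{\sigma_i^2}\le(1+o(1))\frac{Tw_{i,t}^3}{\beta\sigma_i^2}\int\varphi^2\le V:=\frac{1-\epsilon}6\ln T. \tag{27}$$

Split the horizon into $\lfloor T^{1/3}/\ln T\rfloor$ consecutive windows of nearly equal length. Call an eligible pair a *candidate* if the time support of its ramp lies in the interior of one window. All but $o(T)$ eligible pairs are candidates.

Independently in each window, select at most one candidate, each with probability $\pi=T^{-11/12}$. This is possible because the total selection probability in a window is at most $\bar\pi=O(T^{-1/4}\ln T)$. Add each selected ramp $f_{i,t}$ to $G_i$.

The selected ramps have disjoint time supports and vanish at $\tau=0$. Their derivatives listed in Definition 1a) are bounded independently of $T$. By (26), the drift bounds are preserved. All the resulting plants therefore belong to one class $\mathcal P(\delta)$, where $\delta$ depends only on the plant and on $\epsilon$.

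*Step 2: The mixture cannot be detected.* Probabilities and expectations now refer to the original plant. The likelihood ratio of the record of inputs and measurements under the single ramp $f_{i,t}$ is

$$\Lambda_{i,t}=\exp\sum_s\big(a_s\xi_{i,s}-\tfrac12a_s^2\big),\qquad a_s=f_{i,t}(u_s,\tau_s)/\sigma_i,$$

with $a_s=0$ after a shutdown. The $a_s$ are predictable. By (27), given the history before its window, $\Lambda_{i,t}$ has mean one and second moment at most $e^V$.

The likelihood ratio of the mixture is $\Lambda=\prod_jF_j$, where

$$F_j=1+\pi\sum_{\text{candidates in window }j}(\Lambda_{i,t}-1).$$

Each $F_j$ has conditional mean one and, by Minkowski's inequality, conditional variance at most $\bar\pi^2e^V$. The sum of these bounds over the windows is

$$O\big(T^{1/3-1/2+(1-\epsilon)/6}\ln T\big)=O(T^{-\epsilon/6}\ln T).$$

Successive conditioning gives $\mathbb E(\Lambda-1)^2\to0$. Chebyshev's inequality also gives $\Pr(\max_jF_j>2)\to0$.

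Furthermore, $\sum_sa_s\xi_{i,s}$ has mean zero and variance at most $V$. Each candidate thus satisfies

$$\Lambda_{i,t}\ge\exp(-V/2-V^{3/4}) \tag{28}$$

with probability at least $1-V^{-1/2}$. By Markov's inequality, with probability tending to one, (28) fails for at most $\epsilon T/2$ candidates.

*Step 3: Small back-offs cause violations.* Call a candidate *exposed* if

$$\|u_t-u^\star(\tau_t)\|\le r\qquad\text{and}\qquad G_i(u_t,\tau_t)>-w_{i,t}.$$

Exposure is determined by the record. If an exposed candidate is selected, the perturbed plant suffers a violation.

Under the mixture, given the record, the selections in different windows are independent, because both the prior and the likelihood factorize. A candidate in window $j$ has posterior probability $\pi\Lambda_{i,t}/F_j$. Let $\Pi$ be the posterior probability of a violation. If at least $\epsilon T$ candidates are exposed, then on the high-probability events of Step 2,

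$$1-\Pi\le\exp\Big(-\tfrac14\epsilon T\pi e^{-V/2-V^{3/4}}\Big)=\exp\big(-T^{\epsilon/12-o(1)}\big)\to0.$$

If the inputs violate the constraints of the original plant, then $\Pi=1$, because the ramps are nonnegative.

Let $\mathcal B$ be the event that at least $\epsilon T$ candidates are exposed or that the original plant suffers a violation. The hypothesis on the schemes gives

$$\eta+o(1)\ge\mathbb E[\Lambda\Pi]\ge\mathbb E\,\Pi-\mathbb E|\Lambda-1|\ge\Pr(\mathcal B)-o(1).$$

*Step 4: The loss.* Suppose that $\mathcal B$ does not occur and that there is no shutdown. Then all terms of $R_T$ are nonnegative. At all but $(\epsilon+o(1))T$ times $t$, every eligible pair $(i,t)$ is a candidate that is not exposed. At these times,

$$\ell(u_t,\tau_t)\ge(1-\epsilon)\sum_{i:\,(i,t)\text{ eligible}}\lambda_i(\tau_t)w_{i,t}.$$

This follows from Lemma 1a) if $\|u_t-u^\star(\tau_t)\|\le r$. Otherwise it follows from (3), since $w_{i,t}\to0$ uniformly. Summing over $t$,

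$$\frac{R_T}{\psi_T}\ge(1-\epsilon)^2\sum_i\int_0^1\lambda_i\left(\frac{\sigma_i^2(\omega_i-2\epsilon)_+}2\right)^{1/3}d\tau-C\epsilon-o(1).$$

For sufficiently small $\epsilon$ and large $T$, the right side exceeds $\Gamma-\varepsilon$. □

**Corollary 1** (Exact price of feasibility). *With $\delta_T=\ln T$, the violation probability of the proposed scheme tends to zero uniformly on every class $\mathcal P(\delta)$. On every plant satisfying Assumptions 1–4,*

$$\frac{R_T}{T^{2/3}(\ln T)^{1/3}}\longrightarrow\Gamma\qquad\text{in probability}.$$

*For any other scheme with this feasibility property, any such plant and any $\varepsilon>0$, $\Pr(R_T<(\Gamma-\varepsilon)\psi_T)\to0$.*

**Proof.** The classes $\mathcal P(\delta)$ increase with $\delta$, so the first claim follows from Theorem 1. The others follow from Theorem 3 and from Theorem 4 with $\eta=0$. □

## 5. Example and discussion

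### 5.1. A plant that loses capacity

Consider two inputs, $u_0=0$, and

$$G_0=(u_1-1)^2+u_2^2,\qquad G_1=u_1^2+u_2^2-\tfrac74+\tfrac32\tau,$$

with the quadratic terms smoothly saturated far outside the feasible set. Assumptions 1–4 hold for any $v_1\ge3/2$. The constraint becomes active at $\tau=1/2$, where strict complementarity fails. From then on, $\lambda_1=(\frac74-\frac32\tau)^{-1/2}-1$, whose integral is $1/6$. Hence

$$\Gamma=\frac16\left(\frac{\sigma_1^2(v_1-3/2)}2\right)^{1/3}.$$

Halving the standard deviation of the constraint sensor lowers the leading term by about 37%. Improving the cost sensor leaves it unchanged.

### 5.2. Discussion

Formula (1) identifies which information has economic value at leading order. The Hessian bound may be overestimated by any factor $T^{o(1)}$ without changing $\Gamma$. Gradient estimation, probing and the initial transient are likewise of lower order. What remains is the uncertainty in the current values of the active constraints, which is carried by the zero-order modifiers.

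The result has three limitations. First, it is asymptotic. The powers of $D$ were chosen to keep the proofs short, and (4) requires horizons far beyond practical ones, so the tuning is not a recommendation for implementation.

Second, the constant refers to independent Gaussian noise and to the prior knowledge of Definition 1, in which only the rate of *increase* of each constraint has a fixed known bound. Further knowledge, such as a dynamic model of the drift, defines a different problem.

Third, monotonic cost improvement, which holds in the static setting of [15], is not claimed. Under drift, the optimal cost itself may increase.

## 6. Conclusions

Feasible-side global convergence can be achieved for smooth, slowly drifting plants from noisy values alone, given the noise levels and bounds on the drift. Under Assumptions 1–4, the proposed scheme attains the smallest asymptotic loss compatible with its feasibility guarantee. That loss is the cost of keeping a back-off of $(\sigma_i^2\omega_i\ln T/2T)^{1/3}$ from each active constraint, priced at its Lagrange multiplier.

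Two questions remain: how closely this limit can be approached at moderate horizons, and how it changes when the noise is correlated or the plant undergoes abrupt disturbances.

## References

[1] A. Auslender, R. Shefi, M. Teboulle, A moving balls approximation method for a class of smooth constrained minimization problems, SIAM J. Optim. 20 (2010) 3232–3259.

[2] G.A. Bunin, G. François, D. Bonvin, Implementation techniques for the SCFO experimental optimization framework, 2014, arXiv:1406.3997.

[3] B. Chachuat, A. Marchetti, D. Bonvin, Process optimization via constraints adaptation, J. Process Control 18 (2008) 244–257.

[4] S. Deshpande, D. Bonvin, B. Chachuat, Directional input adaptation in parametric optimal control problems, SIAM J. Control Optim. 50 (2012) 1995–2024.

[5] D. Donoho, J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, Ann. Statist. 32 (2004) 962–994.

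[6] W. Gao, S. Wenzel, S. Engell, A reliable modifier-adaptation strategy for real-time optimization, Comp. Chem. Eng. 91 (2016) 318–328.

[7] C.R. Genovese, L. Wasserman, Adaptive confidence bands, Ann. Statist. 36 (2008) 875–905.

[8] W.W. Hager, M.S. Gowda, Stability in the presence of degeneracy and error estimation, Math. Program. 85 (1999) 181–192.

[9] B. Hamoud, I. Usmanova, K.Y. Levy, Safety in the face of adversity: achieving zero constraint violation in online learning with slowly changing constraints, 2025, arXiv:2505.00398.

[10] Yu.I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, Math. Methods Statist. 6 (1997) 47–69.

[11] A.P. Korostelev, An asymptotically minimax regression estimator in the uniform norm up to exact constant, Theory Probab. Appl. 38 (1993) 737–743.

[12] J. Li, M. Zagorowska, G. De Pasquale, A. Rupenyan, J. Lygeros, Safe time-varying optimization based on Gaussian processes with spatio-temporal kernel, 2024, arXiv:2409.18000.

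[13] C. Loeblein, J.D. Perkins, Economic analysis of different structures of on-line process optimization systems, Comp. Chem. Eng. 22 (1998) 1257–1269.

[14] A. Marchetti, B. Chachuat, D. Bonvin, Modifier-adaptation methodology for real-time optimization, Ind. Eng. Chem. Res. 48 (2009) 6022–6033.

[15] A.G. Marchetti, T. Faulwasser, D. Bonvin, A feasible-side globally convergent modifier-adaptation scheme, J. Process Control 54 (2017) 38–46.

[16] A.G. Marchetti, M. Singhal, T. Faulwasser, D. Bonvin, Modifier adaptation with guaranteed feasibility in the presence of gradient uncertainty, Comp. Chem. Eng. 98 (2017) 61–69.

[17] B.R. Marks, G.P. Wright, A general inner approximation algorithm for nonconvex mathematical programs, Oper. Res. 26 (1978) 681–683.

[18] S. Sharifi, J. Wang, M. Fazlyab, Anytime-feasible gradient descent for constrained optimization under gradient uncertainty, 2026, arXiv:2609.23848.

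[19] I. Usmanova, Y. As, M. Kamgarpour, A. Krause, Log barriers for safe black-box optimization with application to safe reinforcement learning, 2022, arXiv:2207.10415.

[20] I. Usmanova, K.Y. Levy, Safe primal-dual optimization with a single smooth constraint, 2025, arXiv:2505.09349.
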